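# Finite arrays representing variances and covariances of order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite arrays are the first and second moments of the order statistics of a random sample of fixed size $n$, drawn from a distribution with finite variance. For means and variances we obtain a characterization with finitely many parameters: every admissible array comes from a quantile function with $O(n^2)$ pieces, each constant or equal to one rational function. The covariances change the nature of the problem. For $n\ge7$, the admissible arrays cannot be described by finitely many polynomial, exponential or logarithmic conditions. For $n\ge88$, no algorithm decides whether a polynomial inequality between means and covariances holds for every distribution. For all sufficiently large $n$, no algorithm decides whether some distribution satisfies a given finite system of linear equations between the means and the product moments.

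## 1 Introduction

Call a random variable (r.v.) $X$ a *parent* if $\mathbb EX^2<\infty$. Fix $n\ge2$, and let $\mathbf X=(X_{1:n},\dots,X_{n:n})$ be the vector of order statistics of $n$ independent copies of $X$. Our question is this: for which vectors $(\beta_i)$ and matrices $(\gamma_{ij})$ can one find a parent with
$$
\mathbb EX_{i:n}=\beta_i,\qquad \operatorname{Cov}(X_{i:n},X_{j:n})=\gamma_{ij},\qquad 1\le i,j\le n\,?
$$
We write $\mathcal C_n$ for the set of these arrays, and $\mathcal V_n$ for the set of the corresponding sequences $(\beta_i,\gamma_{ii})_{i=1}^n$.

These arrays underlie linear estimation of location and scale (Lloyd (1952)). Every universal bound for variances or correlations of order statistics is a partial answer to the question; see Moriguti (1951), Papadatos (1995), Rychlik (2001) and David and Nagaraja (2003). For the means alone, a full answer was given by Okolewski and Papadatos (2022), following Kadane (1971) and Mallows (1973). Their criterion involves two Hankel matrices and one real parameter, and a parent with at most $n$ atoms always suffices. By the theorem of Tarski (1951), polynomial equations and inequalities between expected order statistics are therefore decidable.

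We show that $\mathcal V_n$ still has a finite description (Theorem 1), whereas $\mathcal C_n$ has none of the same kind for $n\ge7$ (Theorem 2). Our main result, Theorem 4, says that the truncated moment problem
$$
\mathbb Eq_1(\mathbf X)=\dots=\mathbb Eq_r(\mathbf X)=0,
$$
for given rational polynomials $q_i$ of degree at most two, is undecidable at every sufficiently large fixed $n$. Indeed, such conditions can make the possible means of a linear function of $\mathbf X$ form any prescribed recursively enumerable set, such as the primes. The validity of polynomial inequalities on $\mathcal C_n$ is undecidable for $n\ge88$.

The reduction from Hilbert's tenth problem follows the plan of Hatami and Norine (2011) for graph densities; see also Debus and Schabert (2026) for symmetric functions. There the integers arise as numbers of parts or as multiplicities. Here the data are only linear and quadratic functionals of an arbitrary quantile function. The work lies in extracting an integer from such data (Lemma 2), and then several independent integers from one parent (Lemma 3).

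## 2 A characterization of finite sequences of means and variances

Let $F$ be the distribution function (d.f.) of $X$, and $Q$ its left-continuous inverse. Then
$$
\mathbb EX_{i:n}^k=n\binom{n-1}{i-1}\int_0^1Q(u)^k\,u^{i-1}(1-u)^{n-i}\,du,\qquad k=1,2. \tag{1}
$$
The weights in (1) form a basis of the polynomials of degree less than $n$. Prescribing the means and variances therefore amounts to prescribing $\int u^aQ$ and $\int u^aQ^2$ for $0\le a<n$.

Discrete parents no longer suffice. By the Cauchy–Schwarz inequality, $\int(2u-1)Q\le(\operatorname{Var}X/3)^{1/2}$, with equality only for affine $Q$. Thus a uniform parent is determined by these data. The following class turns out to be large enough.

**Definition 1.** A bounded nondecreasing function $Q$ on $(0,1)$ is *simple* if there are

- a rational function $g$, with numerator of degree at most $n$ and denominator of degree at most $n-1$, and
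- finitely many points dividing $(0,1)$ into at most $4n^2+14n$ open intervals,

such that on each of these intervals $Q$ is constant or equal to $g$.

For $0<b\le\infty$, let $\mathcal K_b$ be the convex set of nondecreasing left-continuous $Q\in L^2(0,1)$ with $|Q|\le b$. We add one auxiliary coordinate, $\int u^nQ$, to the data, and set
$$
\Phi(Q)=\left(\Big(\int_0^1u^aQ\,du\Big)_{a=0}^{n},\ \Big(\int_0^1u^aQ^2\,du\Big)_{a=0}^{n-1}\right)\in\mathbb R^{2n+1}.
$$
The next lemma is proved in Appendix A.

**Lemma 1.** *If $Q\in\mathcal K_b$ is not simple, then $\Phi(Q)$ is an interior point of $\{\Phi(\tilde Q):\tilde Q\in\mathcal K_b,\ \tilde Q\text{ bounded}\}$.*

**Theorem 1.** *For real numbers $\beta_i,\gamma_{ii}$, $1\le i\le n$, the following are equivalent.*

(i) *They are the means and variances of the order statistics from some parent.*

(ii) *There is a simple $Q$ for which the right-hand side of* (1) *equals $\beta_i$ when $k=1$ and $\gamma_{ii}+\beta_i^2$ when $k=2$, for all $i$.*

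**Proof.** Clearly (ii) implies (i). Let $Q$ be the quantile function of a parent as in (i), and suppose that it is not simple. By Lemma 1 with $b=\infty$, the same data are realized in $\mathcal K_b$ for some finite $b$. By Helly's theorem, this $\mathcal K_b$ is compact in $L^2$, and $\Phi$ is continuous. Hence, among the members of $\mathcal K_b$ realizing the data, some $Q^*$ minimizes $\int u^nQ^*$. Then $\Phi(Q^*)$ is not interior to $\Phi(\mathcal K_b)$, so $Q^*$ is simple by Lemma 1. ∎

**Definition 2.** A subset of $\mathbb R^m$ is *elementary* if it is defined by a finite formula built from real constants, $+$, $\times$, $<$, $\exp$, $\arctan$, logical connectives and quantifiers over real variables.

This class contains all sets given by finitely many determinantal or semidefiniteness conditions, with or without auxiliary parameters. By the o-minimality theorem of van den Dries, Macintyre and Marker (1994), *every elementary subset of $\mathbb R$ is a finite union of points and intervals.*

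**Corollary 1.** *The set $\mathcal V_n$ is elementary for every $n$.*

**Proof.** A simple function is specified by a bounded number of real parameters, ranging over a semialgebraic set. On each piece, the integrand in (1) is a bounded rational function of bounded degree. It has a primitive consisting of a rational function of bounded degree and a bounded number of logarithms and arctangents. The statement that given coefficients produce such a primitive is a polynomial identity. Hence condition (ii) of Theorem 1 is elementary. ∎

## 3 A sharp inequality for covariances

Let $\tau_X$ be the image of the measure $F(x)(1-F(x))\,dx$ under $F$. This is a measure on $(0,1)$ with total mass $\frac12\mathbb E|X_1-X_2|$, and $d\tau_X=u(1-u)\,dQ(u)$. After normalization it is the law of the r.v. $T$ of Okolewski and Papadatos (2022).

Every measure $\sum_jm_j\delta_{u_j}$ with finite support in $(0,1)$ equals $\tau_X$ for a finitely supported parent: take for $Q$ a step function with jumps $m_j/(u_j(1-u_j))$ at the points $u_j$.

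**Definition 3.** A *form of order $e$* is a functional of a finite measure $\tau$ on $(0,1)$ of the type
$$
\Lambda(\tau)=c+\int f\,d\tau+\iint\kappa(u\wedge v,\,u\vee v)\,d\tau(u)\,d\tau(v),
$$
where $c$ is rational, and $f,\kappa$ are polynomials with rational coefficients, $\deg f\le e+2$ and $\deg\kappa\le e$.

Double integrals of this type also occur in the work of Kenyon (2026) on patterns in binary words. The next statement is a version of the classical integral formulae for spacings; cf. Jones and Balakrishnan (2002).

**Proposition 1.** *Given a form $\Lambda$ of order $e$ and $n\ge e+4$, one can compute a rational polynomial $q$ of degree at most two such that $\Lambda(\tau_X)=\mathbb Eq(\mathbf X)$ for every parent. If $c=0$ and $\kappa=0$, then $q$ is linear.*

**Proof.** Let $n_x$ be the number of observations not exceeding $x$, and let $(\cdot)_a$ denote a falling factorial. For $x\le y$, $a,b\ge1$ and $a+b\le n$,
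$$
\mathbb E\,(n_x)_a(n-n_y)_b=(n)_{a+b}\,F(x)^a(1-F(y))^b.
$$
For $1\le j<n$, the set $\{x:n_x=j\}$ is an interval of length $S_j=X_{j+1:n}-X_{j:n}$. Tonelli's theorem gives
$$
(n)_{a+b}\int F^a(1-F)^b\,dx=\sum_{j=1}^{n-1}(j)_a(n-j)_b\,\mathbb ES_j,
$$
$$
(n)_{a+b}\iint_{x<y}F(x)^a(1-F(y))^b\,dx\,dy=\sum_{1\le i\le j<n}\frac{(i)_a(n-j)_b}{1+I(i=j)}\,\mathbb ES_iS_j .
$$
Now $u(1-u)f(u)$ is a combination of the polynomials $u^a(1-u)^b$ with $a,b$ as above. The double integral in $\Lambda(\tau_X)$ is the integral over $x<y$ of $2u(1-u)v(1-v)\kappa(u,v)$, evaluated at $u=F(x)$, $v=F(y)$. This polynomial is divisible by $u(1-v)$ and has degree at most $n$, so it is a combination of the $u^a(1-v)^b$. ∎

For a probability measure $\nu$ on $(0,1)$, put
$$
p(u)=\nu((0,u])-u,\qquad w(u)=\int_0^up(v)\,dv .
$$
Note that $|p|\le1$, $|w|\le\frac12$ and $p(u-)\le p(u)$. Let $\omega(u)$ be the distance from $0$ to the interval $[p(u-),p(u)]$. For $h>0$ and real $c$, define
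$$
D_{h,c}(\nu)=\int_0^1\Big[(w-c)^2-\frac{2h^2}{15}\,p^2+\frac{h^4}{45}\Big]du. \tag{2}
$$
Let $\nu_N$ be the uniform distribution on the points $(2i-1)/(2N)$, $1\le i\le N$. For $\nu=\nu_N$ and $h=1/(2N)$,
$$
w(u)=-\tfrac12\operatorname{dist}(u,2h\mathbb Z)^2 . \tag{3}
$$
The following lemma is the source of the integers. Its proof is given in Appendix B.

**Lemma 2.** (a) *We have $D_{h,c}(\nu)\ge0$. Equality holds if and only if $h=1/(2N)$ for a positive integer $N$, $c=-h^2/6$ and $\nu=\nu_N$.*

(b) *If $h\le1$ and $c=-h^2/6$, then for every $s\in(0,1)$,*
$$
\operatorname{dist}(s,h\mathbb Z)^2\le405\,h^{-4}\big(D_{h,c}(\nu)+2\omega(s)\big).
$$

Suppose now that $\mathbb E|X_1-X_2|=2$, take $\nu=\tau_X$, and set
$$
A=\int_0^1w^2,\qquad B=\int_0^1p^2,\qquad C=\int_0^1w .
$$
If $T$ has law $\nu$, then $w(u)=\mathbb E(u-T)_+-u^2/2$, and
$$
A=\mathbb E\int_{T_{2:2}}^1(u-T_{1:2})(u-T_{2:2})\,du-\mathbb E\int_T^1(u-T)u^2\,du+\frac1{20},
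$$
$$
B=\mathbb ET^2-\mathbb ET_{2:2}+\frac13,\qquad C=\frac12\,\mathbb E(1-T)^2-\frac16 .
$$
These are forms of order 3. By Proposition 1, for $n\ge7$ they are fixed polynomials in the means and covariances of $\mathbf X$, and so is $\mathbb E|X_1-X_2|$.

**Theorem 2.** (i) *Every parent with $\mathbb E|X_1-X_2|=2$ satisfies*
$$
B^2\le5\,(A-C^2). \tag{4}
$$
*Equality holds if and only if $\tau_X$ is the uniform law on $(0,1)$, in which case $B=0$, or $\tau_X=\nu_N$ for some $N$, in which case $B=1/(12N^2)$.*

(ii) *For $n\ge7$, the set $\mathcal C_n$ is not elementary. In particular, it is not semialgebraic.*

**Proof.** If $B=0$, then $p$ and $w$ vanish and $\tau_X$ is uniform. If $B>0$, choose $h^2=3B$ and $c=C$. Then $D_{h,c}=A-C^2-B^2/5$, so Lemma 2(a) gives (4) and shows that equality forces $\tau_X=\nu_N$. Conversely, for $\nu_N$ and $h=1/(2N)$, formula (3) gives $A=h^4/20$, $B=h^2/3$ and $C=-h^2/6$, so equality holds.

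If $\mathcal C_n$ were elementary, so would be the set of positive values of $B$ compatible with $\mathbb E|X_1-X_2|=2$ and equality in (4). This set is $\{1/(12N^2):N\ge1\}$, which is not a finite union of points and intervals. ∎

**Example 1.** The uniform $\tau_X$ corresponds to the logistic parent. The measure $\nu_N$ corresponds to a parent with $N+1$ atoms, unique up to a shift. For $N=2$ it takes the values $-\frac83,0,\frac83$ with probabilities $\frac14,\frac12,\frac14$. By Theorem 2, each of these parents is determined by the means and covariances of seven order statistics, however large $N$ is. Thus no bound on the number of pieces, like that of Theorem 1, holds for $\mathcal C_7$.

**Remark 1.** Inequality (4) is an $L^2$ inequality of Landau–Kolmogorov type under the one-sided condition $w''\ge-1$. For one-sided inequalities in the uniform norm see Hörmander (1954). For another variational problem whose minimizers are exactly periodic see Müller (1993).

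## 4 The truncated moment problem of order two

Let $\mathbb N=\{0,1,\dots\}$. A subset of $\mathbb N$ is *recursively enumerable* if some algorithm lists its members. There are such sets for which no algorithm decides membership. We shall use the following known result.

**Theorem 3** (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich (1993), and Jones (1982) for part (b)).

(a) *For every recursively enumerable $\mathcal A\subseteq\mathbb N$ there is an integer polynomial $P(z_1,\dots,z_k)$ such that $\mathcal A=\{z_1:z\in\mathbb N^k,\ P(z)=0\}$.*

(b) *No algorithm decides whether an integer polynomial in nine variables has a zero in $\mathbb N^9$.*

To obtain several integers, we apply Lemma 2 to a measure multiplied by a polynomial. Atoms at the zeros of the polynomial are invisible in (2), but other forms can use them to read off $p$ at those points.

**Definition 4.** For $y=(y_0,\dots,y_k)\in\mathbb R^{k+1}$ put $x_j=2+y_j^2$, $0\le j\le k$. For $1\le j\le k$, put
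$$
s_j=x_1+\dots+x_j,\qquad H=x_0+s_k,\qquad t_j=s_j/H,
$$
$$
\psi(u)=\prod_{i=1}^k(Hu-s_i)^2,\qquad\psi_j(u)=\prod_{i\ne j}(Hu-s_i)^2 .
$$
Given a finite measure $\sigma$ on $(0,1)$, let $\nu=\psi\sigma$, $\eta_j=\psi_j\sigma$ and $\rho=\nu((0,1))$. Set
$$
p(u)=\nu((0,u])-\rho u,\qquad \bar p(u)=\tfrac12\big(p(u-)+p(u)\big),\qquad w(u)=\int_0^up,
$$
and define
$$
\Delta=\int_0^1\Big[\Big(H^2w+\frac\rho6\Big)^2-\frac{2H^2}{15}p^2+\frac{\rho^2}{45}\Big]du,\qquad
\Gamma_j=\int\bar p\,d\eta_j,\qquad
\Theta_j=\int(2H^2w+\rho)\,d\eta_j .
$$

Observe that $H\ge4$ and $0<t_1<\dots<t_k<1$. When $\rho=1$, the notation agrees with Section 3, and $\Delta=H^4D_{h,c}(\nu)$ with $h=1/H$ and $c=-h^2/6$.

The quantities $\Delta,\Gamma_j,\Theta_j$ are homogeneous of degree two in $\sigma$. Moreover, *each of $\rho,\Delta,\Gamma_j,\Theta_j$ is a polynomial in $y$ whose coefficients are forms of order $4k+4$ in $\sigma$.* For $\rho$ this is clear. For $\Delta$ and $\Theta_j$, substitute
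$$
p(u)=\int\big[I(v\le u)-u\big]d\nu(v),\qquad w(u)=\int\big[(u-v)_+-u^2/2\big]d\nu(v),
$$
and symmetrize the resulting double integrals. For $\Gamma_j$, the symmetrized kernel at $u<v$ is
$$
\tfrac12\big[(1-v)\psi_j(v)\psi(u)-u\,\psi_j(u)\psi(v)\big].
$$
Because $\bar p$ is the midpoint value, this formula also holds at $u=v$.

**Lemma 3.** (a) *If $\rho=1$, $\Delta=0$, and $\Gamma_j=0\ne\Theta_j$ for all $j$, then $x_1,\dots,x_k$ are even integers.*

(b) *Any even integers $x_1,\dots,x_k\ge2$ arise from some $y$ with the following property. For every $R>0$ there is a measure $\sigma$, carried by finitely many dyadic rationals, with $\rho=1$, $\Delta=0$, $\Gamma_j=0$ and $\Theta_j=R$ for all $j$.*

(c) *Let $K\ge1$ and $R=6000H^8K^4$. If $\rho=1$, $\Delta\le1/R$, $|\Gamma_j|\le1$ and $\Theta_j\ge R-1$, then $\operatorname{dist}(s_j,\mathbb Z)\le2/K$.*

**Proof.** (a) By Lemma 2(a), $H=2N$ and $\nu=\nu_N$. Hence $\eta_j$ is carried by the atoms of $\nu_N$ and the point $t_j$. This point is not an atom of $\nu$, since $\psi(t_j)=0$. By (3), both $\bar p$ and $2H^2w+1$ vanish at the atoms of $\nu_N$. Therefore
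$$
\Gamma_j=\eta_j(\{t_j\})\,p(t_j),\qquad\Theta_j=\eta_j(\{t_j\})\,\big(2H^2w(t_j)+1\big). \tag{5}
$$
The hypotheses give $p(t_j)=0$. By (3), $t_j\in(2/H)\mathbb Z$, so every $s_j$ is an even integer.

(b) Take $y_j=\sqrt{x_j-2}$ for $j\ge1$, and choose $y_0$ so that $H=2N$ is a power of two. The atoms of $\nu_N$ are odd multiples of $1/H$, while the $t_j$ are even multiples. We may thus put
$$
\sigma=\frac1\psi\,\nu_N+\sum_{j=1}^k\frac R{\psi_j(t_j)}\,\delta_{t_j}.
$$
Then $\nu=\nu_N$, and the assertion follows from Lemma 2(a), (3) and (5).

(c) Since $|w|\le\frac12$, the total mass $W$ of $\eta_j$ satisfies
$$
W\ge\frac{R-1}{H^2+1}\ge\frac R{2H^2}.
$$
Let $J=\{u\in(0,1):|Hu-s_j|<1/K\}$. As $\int(Hu-s_j)^2d\eta_j=\rho=1$, the mass of $\eta_j$ outside $J$ is at most $K^2$.

Put $\omega_0=\inf_J\omega\le1$. If $\omega_0>0$, the interval $J$ is covered by the disjoint open sets $\{u:p(u)<0\}$ and $\{u:p(u-)>0\}$, so it lies in one of them. Then $\bar p$ has constant sign on $J$, with $|\bar p|\ge\omega_0$, and
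$$
1\ge|\Gamma_j|\ge\omega_0(W-K^2)-K^2\ge\omega_0W-2K^2 .
$$
In every case, $\omega_0\le3K^2/W\le6H^2K^2/R$. Lemma 2(b) now gives
$$
\inf_{u\in J}\operatorname{dist}(Hu,\mathbb Z)^2\le405\,(H^2\Delta+2H^6\omega_0)\le\frac{405\cdot13\,H^8K^2}R\le\frac1{K^2}.
$$
Since $|Hu-s_j|<1/K$ on $J$, the result follows. ∎

The parameters $y$, and any further real unknowns, can be stored in the parent itself.

**Lemma 4.** *For every $m\ge1$ there are a rational polynomial $\pi\ge0$ of degree $2m+2$ and functionals $L_i(\tau)=\int f_i\,d\tau$, $1\le i\le m$, with rational polynomials $f_i$ of degree at most $m$, that have the following property. If $\sigma$ is a measure carried by finitely many dyadic rationals in $(0,1)$ and $\zeta\in\mathbb R^m$, then some finitely supported parent satisfies $\pi\tau_X=\sigma$ and $L_i(\tau_X)=\zeta_i$ for all $i$.*

**Proof.** The points $a_i=(i+1)/(2m+3)$, $0\le i\le m$, are not dyadic. Let $l_0,\dots,l_m$ be the Lagrange basis for these points, and take $\pi=\prod_i(u-a_i)^2$ and $f_i=l_i-l_0$. For any $\mu_i\ge0$, the measure $\tau=\sigma/\pi+\sum_i\mu_i\delta_{a_i}$ satisfies $\pi\tau=\sigma$ and
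$$
L_i(\tau)=L_i(\sigma/\pi)+\mu_i-\mu_0 .
$$
The differences $\mu_i-\mu_0$ can be arbitrary real numbers, and $\tau=\tau_X$ for a finitely supported parent. ∎

Notice that if $\Lambda$ is a form of order $e$, then $\tau\mapsto\Lambda(\pi\tau)$ is a form of order $e+2\deg\pi$. We can now prove the main result.

**Theorem 4.** (i) *Let $\mathcal A\subseteq\mathbb N$ be recursively enumerable. For every sufficiently large $n$, depending on $\mathcal A$, there are a linear function $L$ and polynomials $q_1,\dots,q_r$ of degree at most two, all with rational coefficients, such that*
$$
\big\{\mathbb EL(\mathbf X):\ X\text{ is a parent with }\mathbb Eq_1(\mathbf X)=\dots=\mathbb Eq_r(\mathbf X)=0\big\}=\mathcal A .
$$
*Every value in $\mathcal A$ is attained by a finitely supported parent.*

(ii) *For every sufficiently large fixed $n$, no algorithm decides, given finitely many rational polynomials $q_i$ of degree at most two, whether some parent satisfies $\mathbb Eq_i(\mathbf X)=0$ for all $i$.*

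(iii) *For every fixed $n\ge88$, no algorithm decides whether a given rational polynomial in the means and covariances of $\mathbf X$ is nonnegative for all parents.*

**Proof.** (i) Take $P$ from Theorem 3(a). Consider the following system in a measure $\sigma$ and real unknowns $y,z$:
$$
\rho=1,\quad\Delta=0,\quad P(z)=0,\qquad\Gamma_j=0,\quad\Theta_j=1,\quad2z_j=y_j^2\quad(1\le j\le k). \tag{6}
$$
In any solution, $z_j=(x_j-2)/2$ belongs to $\mathbb N$ by Lemma 3(a), so $z_1\in\mathcal A$. By Lemma 3(b), every $z_1\in\mathcal A$ occurs in a solution with $\sigma$ carried by finitely many dyadic rationals.

Introduce a new real unknown for each form that occurs as a coefficient in (6). Then introduce further unknowns for products of two unknowns, until all polynomial equations have degree at most two. This gives an equivalent system in $\sigma$ and a vector $\zeta\in\mathbb R^m$, with $\zeta_1=z_1$. Each of its equations is either $\Lambda(\sigma)=\zeta_i$ for a form $\Lambda$, or $g(\zeta)=0$ for a rational polynomial $g$ of degree at most two.

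Substitute $\sigma=\pi\tau_X$ and $\zeta_i=L_i(\tau_X)$ from Lemma 4. A product $L_iL_j$ is a form, so each equation now says that some form in $\tau_X$ vanishes. For large $n$, Proposition 1 turns these equations into conditions $\mathbb Eq_i(\mathbf X)=0$, and gives $L_1(\tau_X)=\mathbb EL(\mathbf X)$ with $L$ linear.

A parent satisfying the conditions yields a solution of (6), so $\mathbb EL(\mathbf X)\in\mathcal A$. Conversely, Lemma 4 realizes each of the dyadic solutions above by a finitely supported parent.

(ii) Apply (i) to a set $\mathcal A$ with undecidable membership, and append the equation $\mathbb E(L(\mathbf X)-a)=0$. The resulting system is solvable exactly when $a\in\mathcal A$.

(iii) We use a penalty and rounding argument; compare Debus and Schabert (2026). Let $P$ be an integer polynomial in $k=9$ variables, write $x=(x_1,\dots,x_9)$, and put
$$
G(x)=\prod_{\varepsilon\in\{1,2\}^9}P(x-\varepsilon).
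$$
If $P$ has a zero in $\mathbb N^9$, then $G$ has a zero in even integers $x_j\ge2$. If $G$ has a zero in any integers $x_j\ge2$, then $P$ has a zero in $\mathbb N^9$.

Compute positive integers $a,b$ such that $\sum_j|\partial_jG|\le aH^b$ on $[0,H]^9$ for all $H\ge1$. With the notation of Definition 4, let $K=16aH^b$ and $R=6000H^8K^4$; these are polynomials in $y$. Define
$$
\Pi(\sigma,y)=R^2\Delta^2+\sum_{j=1}^9\Big[\Gamma_j^2+(\Theta_j-R\rho^2)^2\Big]+\rho^4\big(4G(x)^2-1\big).
$$
If $P$ has a zero in $\mathbb N^9$, Lemma 3(b) supplies $y$ and a dyadic $\sigma$ with $\Pi=-1$.

Conversely, suppose that $\Pi(\sigma,y)<0$. Then $\rho>0$. As $\Pi$ is homogeneous of degree four in $\sigma$, we may assume $\rho=1$. It follows that
$$
\Delta<1/R,\qquad|\Gamma_j|<1,\qquad\Theta_j>R-1,\qquad|G(x)|<\tfrac12 .
$$
By Lemma 3(c), each $x_j$, $1\le j\le9$, lies within $4/K\le\frac14$ of an integer $\hat x_j$. Since $2\le x_j\le H-2$, we have $2\le\hat x_j\le H$, and
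$$
|G(\hat x)|<\tfrac12+aH^b\cdot\frac4K=\tfrac34 .
$$
Thus $G(\hat x)=0$, and $P$ has a zero in $\mathbb N^9$.

Finally, use Lemma 4 with $m=10$ to substitute $\sigma=\pi\tau_X$ and $y=(L_i(\tau_X))_{i=1}^{10}$. Then $\Pi$ becomes a rational polynomial in forms of order $4\cdot9+4+2\cdot22=84$. For $n\ge88$, Proposition 1 expresses it as a rational polynomial in the means and covariances of $\mathbf X$, computable from $P$. This polynomial is negative for some parent if and only if $P$ has a zero in $\mathbb N^9$. Theorem 3(b) completes the proof. ∎

**Remark 2.** (a) By Corollary 1, no infinite set $\mathcal A$ can arise in Theorem 4(i) from conditions on means and variances alone. The mixed moments are essential.

(b) Every solvable system constructed in the proof of (ii) has a finitely supported solution, but no computable function of $a$ bounds the number of atoms needed. Otherwise Tarski's theorem would decide membership in $\mathcal A$.

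(c) Part (iii) remains true for parents with smooth positive densities. Adding a small independent normal error to $X$ changes the means and covariances of $\mathbf X$ arbitrarily little, and so preserves a strict violation.

**Remark 3.** Theorem 4(ii) concerns linear conditions on the array of first and second moments. We do not know whether membership of a completely specified rational array in $\mathcal C_n$ is decidable, or whether a single condition $\mathbb Eq(\mathbf X)=0$ already gives undecidability. The sample sizes 7 and 88 are not claimed to be the smallest possible.

## Appendix A. A detailed proof of Lemma 1

The argument is a second-order open mapping argument, in the spirit of Agrachev and Sachkov (2004, Chapter 20). Put $d=2n+1$. For $f\in L^2$ we have $\Phi(Q+f)=\Phi(Q)+\Phi_1(f)+\Phi_2(f)$, where
$$
\Phi_1(f)=\Big(\big({\textstyle\int}u^af\big)_a,\ \big(2{\textstyle\int}u^aQf\big)_a\Big),\qquad\Phi_2(f)=\Big(0,\ \big({\textstyle\int}u^af^2\big)_a\Big).
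$$

*Step 1: variations.* Enumerate the rationals in $(0,1)$, and let $v_0<\dots<v_M$ be the distinct values of $Q$ at the first $m$ of them. For $1\le i\le M/(d+2)$, call $(v_{(i-1)(d+2)},v_{i(d+2)})$ the $i$-th *block*.

The continuous functions that vanish outside this block and are linear between consecutive $v_j$ form a space of dimension $d+1$. Choose a nonzero member $\varphi_i$ for which $f_i=\varphi_i\circ Q$ satisfies $\Phi_1(f_i)=0$. The function $f_i$ is left-continuous and is nonzero at some point, so $\int f_i^2>0$. Also $f_if_j=0$ for $i\ne j$.

For small $\varepsilon_i$, the map $x\mapsto x+\sum\varepsilon_i\varphi_i(x)$ is increasing and is the identity outside $[v_0,v_M]$. Hence $Q+\sum\varepsilon_if_i\in\mathcal K_b$, and
$$
\Phi\Big(Q+\sum\varepsilon_if_i\Big)=\Phi(Q)+\sum\varepsilon_i^2\,\Phi_2(f_i). \tag{7}
$$
Let $\mathcal G_m$ be the convex cone generated by the vectors $\Phi_2(f_i)$ and all vectors $\Phi_1(\tilde Q-Q)$, $\tilde Q\in\mathcal K_b$.

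*Step 2: the case where some $\mathcal G_m$ equals $\mathbb R^d$.* Express the $2d$ signed coordinate vectors through the generators. We obtain finitely many $Q_j\in\mathcal K_b$ and continuous nonnegative functions $\alpha_i(y),\lambda_j(y)$, of size $O(|y|)$, such that
$$
y=\sum\alpha_i(y)\,\Phi_2(f_i)+\sum\lambda_j(y)\,\Phi_1(Q_j-Q),\qquad y\in\mathbb R^d .
$$
For small $|y|$, the function
$$
Q^y=\Big(1-\sum\lambda_j\Big)\Big(Q+\sum\sqrt{\alpha_i}\,f_i\Big)+\sum\lambda_jQ_j
$$
belongs to $\mathcal K_b$, and (7) gives $\Phi(Q^y)=\Phi(Q)+y+O(|y|^{3/2})$. Fix a small $\delta>0$ such that the error is at most $\delta/4$ for $|y|\le\delta$.

If $b=\infty$, truncate all the $Q^y$ at $\pm b'$. The family is compact in $L^2$, so the error stays below $\delta/2$ when $b'$ is large. In either case we have a continuous family of bounded members of $\mathcal K_b$ with error at most $\delta/2$.

For $|z|\le\delta/2$, the map $y\mapsto z+y-\Phi(Q^y)+\Phi(Q)$ sends the ball $|y|\le\delta$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(Q^y)=\Phi(Q)+z$. Thus $\Phi(Q)$ is an interior point, as required.

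*Step 3: multipliers.* It remains to show that $Q$ is simple when no $\mathcal G_m$ equals $\mathbb R^d$. Each $\mathcal G_m$ then lies in a closed half-space through the origin. So there are polynomials $\ell_m,r_m$, of degrees at most $n$ and $n-1$, whose joint coefficient vector has norm one, such that
$$
\int(\ell_m+2r_mQ)(\tilde Q-Q)\ge0\quad(\tilde Q\in\mathcal K_b),\qquad\int r_mf_i^2\ge0 \tag{8}
$$
for all the $f_i$ of stage $m$. Pass to a subsequence along which $(\ell_m,r_m)\to(\ell,r)\ne(0,0)$. The first inequality in (8) holds for $(\ell,r)$.

Let $S$ be the support of $dQ$ in $(0,1)$, and put $U(t)=\int_t^1(\ell+2rQ)$. Take $t\in S$ and $t'\in(0,1)$, and let $\eta$ be the restriction of $dQ$ to a small neighbourhood of $t$. The function
$$
\tilde Q(u)=Q(u)-\eta((0,u))+\eta((0,1))\,I(u>t')
$$
is nondecreasing and agrees with $Q$ near $0$ and $1$, so it lies in $\mathcal K_b$. Hence $\int(U(t')-U)\,d\eta\ge0$. Shrinking the neighbourhood shows that *every point of $S$ minimizes $U$ on $(0,1)$.*

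If $r\equiv0$, then $U'=-\ell\not\equiv0$. So $S$ has at most $n$ points, and $Q$ is simple. Otherwise, the zeros of $r$ divide $(0,1)$ into at most $n$ open intervals, which we treat according to the sign of $r$.

*Step 4: an interval $I$ on which $r<0$.* We claim that $Q$ takes at most $2d+3=4n+5$ values on $I$. If not, by left continuity it takes at least $2(d+2)$ values at the rationals of some $[u',u'']\subset I$. For large $m$ in our subsequence, $r_m<0$ on $[u',u'']$, and $[Q(u'),Q(u'')]$ contains $2(d+2)$ consecutive $v_j$, hence a whole block. The corresponding $f_i$ vanishes outside $(u',u'')$. Thus $\int r_mf_i^2<0$, contrary to (8).

*Step 5: an interval $I$ on which $r>0$.* Put $g=-\ell/(2r)$. The one-sided derivatives of $U$ at $t\in I$ are $-2r(t)\big(Q(t\pm)-g(t)\big)$. At a point of $S\cap I$, minimality of $U$ gives $Q(t-)\ge g(t)\ge Q(t+)$. Hence $Q$ is continuous on $I$ and equals $g$ on $S\cap I$.

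If $g$ is constant, then $Q$ has countable range on $I$, so it is constant there. Otherwise, cut all these intervals further at the zeros of $g'$, of which there are at most $2n-2$. On each resulting interval $J$, the function $g$ is strictly monotone. The set $S\cap J$ has no gap $(t',t'')$ with both ends in $S\cap J$, since that would give $g(t')=Q(t')=Q(t'')=g(t'')$. So $J$ splits into at most three intervals, on each of which $Q$ is constant or equal to $g$.

Altogether there are at most $n(4n+5)+3(3n-2)\le4n^2+14n$ pieces. A rational function that is square integrable on a bounded interval is bounded there. Therefore $Q$ is bounded, and it is simple. ∎

## Appendix B. A detailed proof of Lemma 2

Write $D=D_{h,c}(\nu)$. The function $p$ is right-continuous, $p(u)+u$ is nondecreasing, and $p(0)=p(1-)=0$. Hence $\{u:p(u)<0\}$ and $\{u:p(u-)>0\}$ are disjoint open subsets of $(0,1)$. Call their components *arcs*. The complement of the arcs in $(0,1)$ is $Z=\{u:\omega(u)=0\}$, and $p=0$ almost everywhere on $Z$.

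On an arc $I$, the function $w$ is strictly monotone. Put
$$
M_I=\sup_Iw-c,\qquad l_I=\Big(2\big(\sup_Iw-\inf_Iw\big)\Big)^{1/2}>0 .
$$

Consider an arc $I=(a,b)$ on which $p<0$. Then $p(a)\ge0$, and right continuity gives $p(a)=0$. For $a\le v\le u<b$ we have $|p(v)|\ge|p(u)|-(u-v)$. In particular $|p(u)|\le u-a$, and integration over $v\in[u-|p(u)|,u]$ yields
$$
w(a)-w(u)\ge\tfrac12\,p(u)^2 .
$$
Thus $\xi=\sqrt{2(w(a)-w)}$ increases from $0$ to $l_I$ and is Lipschitz, with $\xi'=|p|/\xi\le1$ almost everywhere. It follows that $l_I\le|I|$.

Since $w-c=M_I-\xi^2/2$ and $p^2=\xi^2(\xi')^2\le\xi^2\xi'$, the integrand in (2) is at least
$$
\Big[\Big(M_I-\frac{\xi^2}2\Big)^2-\frac{2h^2}{15}\,\xi^2+\frac{h^4}{45}\Big]\xi'+\frac{h^4}{45}\,(1-\xi').
$$
The integral of this expression over $I$ equals
$$
l_I\Big(M_I-\frac{l_I^2}6\Big)^2+\frac{l_I\,(l_I^2-h^2)^2}{45}+\frac{h^4}{45}\,\big(|I|-l_I\big).
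$$
The reflection $u\mapsto1-u$ gives the same bound on arcs where $p>0$. On $Z$, the integrand is at least $h^4/45$ almost everywhere. Summing, we obtain
$$
D\ge\sum_Il_I\Big(M_I-\frac{l_I^2}6\Big)^2+\frac{h^4}{45}\left[\sum_Il_I\Big(\frac{l_I^2}{h^2}-1\Big)^2+\sum_I\big(|I|-l_I\big)+|Z|\right]. \tag{9}
$$

*Proof of* (a). All terms in (9) are nonnegative, so $D\ge0$. Suppose that $D=0$. Then $|Z|=0$, and every arc has $|I|=l_I=h$ and $M_I=h^2/6$. So $1/h$ is an integer and the arcs are the intervals $((j-1)h,jh)$. On each arc $|\xi'|=1$ almost everywhere, which means that
$$
w(u)-c=\frac{h^2}6-\frac{(u-a)^2}2,
$$
where $a$ is the end of the arc at which $w$ is larger. By continuity of $w$, decreasing and increasing arcs alternate. Since $p(0+)=p(1-)=0$, the first arc is decreasing and the last is increasing.

Therefore $1/h=2N$ is even, and $w(0)=0$ gives $c=-h^2/6$. Formula (3) holds, whence $\nu=\nu_N$. The converse follows by inserting (3) into (2).

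*Proof of* (b). First let $s\in Z$, and put $\varepsilon=45D/h^4$. Treating $l\le h/2$ and $l\ge h/2$ separately, we see that
$$
\operatorname{dist}(l,h\mathbb Z)\le\min\{l,|l-h|\}\le\tfrac43\,l\,\Big|\frac{l^2}{h^2}-1\Big|,\qquad l>0 .
$$
The interval $(0,s)$ consists of $Z\cap(0,s)$ and of whole arcs. Distance to $h\mathbb Z$ is continuous and subadditive, and $\sum l_I\le1$. Hence (9) and the Cauchy–Schwarz inequality give
$$
\operatorname{dist}(s,h\mathbb Z)\le|Z|+\sum_I\big(|I|-l_I\big)+\frac43\sum_Il_I\Big|\frac{l_I^2}{h^2}-1\Big|\le\varepsilon+\frac43\sqrt\varepsilon .
$$
The left-hand side is also at most 1, so it is at most $3\sqrt\varepsilon$. This proves (b) when $\omega(s)=0$.

For general $s$, let $F_\nu$ be the d.f. of $\nu$. Define a probability measure $\tilde\nu$ on $(0,1)$ by the d.f. equal to $\min\{F_\nu(u),s\}$ for $0<u<s$ and to $\max\{F_\nu(u),s\}$ for $s\le u<1$. The point $s$ belongs to the set $Z$ of $\tilde\nu$. Moreover, $|\tilde p-p|\le\omega(s)$ everywhere, so $|\tilde w-w|\le\omega(s)$. For both measures, $|w-c|\le\frac23$ and $|p|\le1$. Consequently
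$$
D_{h,c}(\tilde\nu)\le D+\Big(\frac43+\frac4{15}\Big)\omega(s)\le D+2\omega(s),
$$
and the case already proved, applied to $\tilde\nu$, gives the assertion. ∎
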